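\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GED}{\mathrm{GED}}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\wt}{\mathrm{wt}}

\title{Graph Edit Distance Requires Nearly Linear Distortion\\ on Graphs of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph kernels, neural encoders and learned subgraph metrics all compare two graphs by first mapping each to a vector.
We ask how well any such map can reproduce the graph edit distance on tree-like graphs.
For every $\varepsilon>0$, there is a constant $w$ such that, on $n$-vertex graphs of treewidth $w$, every Euclidean, squared Euclidean or $\ell_1$ representation has distortion $\Omega(n^{1-\varepsilon})$.
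This is nearly tight, because a representation that only tests isomorphism has distortion $O(n)$.
Planar graphs of treewidth two already require distortion $\Omega(n^{0.13})$, whereas forests of arbitrary degree admit distortion $O(\log^4 n)$.
The lower bounds extend to representations of limited size with an arbitrary decoder.
They are proved by realizing a concatenated quantum code as the symmetries of a tree-like graph.
The same construction gives polynomial lower bounds for the unordered tree edit distance, and bounds exponential in the depth for recursive transportation costs between Weisfeiler--Lehman labels.
\end{abstract}

\section{Introduction}

Two kinds of graph distance are common in data analysis.
The first kind searches for an alignment of two graphs and reports its cost, as the \emph{graph edit distance} (GED) does.
The second kind processes each graph separately and compares the resulting vectors.
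Only the second fits directly into kernel machines, convex metric learning and vector search, so it is important to know how much of the first it can express.

The \emph{interpretable graph metric learning} (IGML) of \citet{yoshida} involves both kinds.
It learns the squared distance
\begin{equation}\label{eq:igml}
 d_m(G,G')=\sum_H m_H\bigl(\phi_H(G)-\phi_H(G')\bigr)^2,\qquad m_H\ge0,
\end{equation}
where $H$ ranges over all connected graphs and $\phi_H$ is a function of the frequency of $H$.
It is offered as an interpretable alternative to learning an edit distance, and its features can distinguish all non-isomorphic graphs.
To handle similar vertex-labels, the same paper introduces a cost that nests one optimal assignment inside another.

We show that this nesting is an obstruction to vector representations in general.
Each level of assignment multiplies the unavoidable distortion by a constant, and a graph of bounded treewidth has room for logarithmically many levels.
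Our results are as follows:
\begin{itemize}
 \item On graphs of treewidth $w$, every kernel distance, including \eqref{eq:igml} with any weights, distorts GED by $n^{1-O(1/\log w)}$. The trivial upper bound is $O(wn)$.
 \item The distortion is already polynomial for planar graphs of treewidth two.
 \item The same bounds hold for the product of size and approximation factor of any finite representation, whichever function is used for comparison.
 \item For treewidth one, the distortion is polylogarithmic. Thus, the transition occurs exactly between treewidth one and two.
\end{itemize}
None of these statements uses a complexity assumption.
The hard graphs for GED have vertices of large degree, so the lower bounds do not apply to bounded-valence molecules.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:form} states the main theorems.
Section~\ref{sec:hard} constructs the hard graphs, and Section~\ref{sec:forest} treats forests.
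Two extensions are given in Section~\ref{sec:ext}.
The proofs are collected in the appendix.

\section{Related Work}\label{sec:related}

Computing GED is NP-hard even for trees \citep{grw,limmer}.
\citet{dahan} approximate it with additive error $\varepsilon n^2$ on graphs of bounded VC dimension, which gives no information for sparse graphs.
\citet{grohe} proposes connecting edit-based and feature-based similarities as a goal for the theory.
In practice, neural encoders are trained to predict GED \citep{ranjan}.
For the tree mover's distance of \citet{chuang}, \citet{sverdlov} constructed bi-Lipschitz networks.
Our results limit the constants that any method of this type can attain.

The closest technique is that of \citet{khot}.
They proved non-embeddability for the quotient of the Hamming cube by a code of large dual distance, and deduced a logarithmic bound for one level of optimal transport.
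\citet{ak} obtained sketching bounds by related spectral arguments.
Lemma~\ref{lem:fourier} is a variant of these ideas.
Our codes have dual words of constant weight, so we control only the dual words that detect one chosen translation.

For the edit distance of strings, \citet{openai} recently used tree constructions to prove $\ell_1$ distortion $\exp(\Omega(\sqrt{\log n\log\log n}))$.
No polynomial bound is possible there, because of the embedding of \citet{or}.
For unsquared Euclidean distance, a bound $\Omega(\sqrt n)$ follows from a Hamming cube \citep{enflo}, but cubes are no obstacle for \eqref{eq:igml} or for $\ell_1$.
We know of no earlier polynomial bound for these distances on planar or bounded-treewidth graphs.

Our codes are quantum polynomial codes \citep{ab,cgl}, concatenated as in \citet{kl}; no quantum background is needed.
The translation of linear constraints into graph symmetries follows \citet{cfi}, whose gadgets were used for robust isomorphism by \citet{owwz}.

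On the positive side, strings and ordered trees embed into $\ell_1$ with polylogarithmic distortion when block moves are allowed \citep{cm,gk}.
Our forests are unordered, unrooted and of unbounded degree.
To handle them we also use a variant of heavy paths \citep{st} and the sampling embedding of transport distances \citep{or,aik}.

\section{Formulation and Main Results}\label{sec:form}

\subsection{Distances and Representations}

Graphs are finite and simple, and may have vertex-labels.
An \emph{edit} inserts or deletes an edge or an isolated vertex, or changes a label.
$\GED(G,G')$ is the least number of edits that turn $G$ into a graph isomorphic to $G'$.

A \emph{kernel distance} is a function
\[
 \delta(G,G')=\|\Phi(G)-\Phi(G')\|^2,
\]
where $\Phi$ maps isomorphism classes into a Hilbert space of any dimension.
This covers \eqref{eq:igml}, its Mahalanobis version, and every positive semidefinite graph kernel.
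It also covers $\ell_1$ and unsquared Euclidean distances between feature vectors, since both are squares of Hilbertian metrics \citep{schoenberg}.
Given a target $\dist$, which is GED unless stated otherwise, $\delta$ has \emph{distortion} at most $D$ on a class if $\alpha\,\dist\le\delta\le D\alpha\,\dist$ on that class for some $\alpha>0$.

An \emph{$(s,D)$-sketch} consists of an encoder and a decoder with shared randomness and unlimited computation.
The encoder maps $G$ to $s$ bits.
From these bits and the whole of $G'$, the decoder returns a number in $[\dist(G,G'),\,D\,\dist(G,G')]$ with probability at least $2/3$, for every pair in the class.

\subsection{Main Theorems}

Throughout, $q$ is an odd prime, and implicit constants may depend on $q$.

\begin{theorem}[Bounded treewidth]\label{thm:tw}
Let
\[
 \gamma_q=\log_q\frac{(q+1)^2}{4q}>1-\frac{\log4}{\log q}.
\]
On unlabeled graphs with at most $n$ vertices and treewidth at most $q^2+q$, every kernel distance has distortion $\Omega(n^{\gamma_q})$, and every $(s,D)$-sketch satisfies $(s+1)D=\Omega(n^{\gamma_q})$.
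\end{theorem}
\noindent
Mapping isomorphism classes to orthonormal vectors gives distortion $O(n)$ on this class.
Hence, for large $q$, no representation improves on the isomorphism test by more than a factor $n^\varepsilon$.

\begin{theorem}[Treewidth two]\label{thm:two}
On unlabeled planar graphs with at most $n$ vertices and treewidth at most two, both conclusions of Theorem~\ref{thm:tw} hold with the exponent $\log_9(4/3)>0.13$.
\end{theorem}

\begin{theorem}[Forests]\label{thm:forest}
Labeled forests with at most $n$ vertices embed into $\ell_1$ with distortion $O(\log^4n)$.
Their GED can be estimated within a factor $O(\log^4n)$ in deterministic polynomial time.
\end{theorem}

\section{Creating a Hard Family of Graphs}\label{sec:hard}

We first give a criterion for large distortion.
We then satisfy its algebraic part with a code, and its metric part with two families of graphs.

\subsection{A Fourier Criterion}

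Let $\wt(\xi)$ be the number of non-zero coordinates of $\xi$.
A \emph{hard family} with parameters $(N,m,u,F)$ consists of graphs $G(x)$ for $x\in\FF_q^N$, a subspace $S\subseteq\FF_q^N$ and a vector $y$ such that:
\begin{itemize}
 \item[(H1)] $G(x+z)\cong G(x)$ for all $z\in S$;
 \item[(H2)] every $\xi\in S^\perp$ with $\xi\cdot y\ne0$ has $\wt(\xi)\ge m$;
 \item[(H3)] $\dist(G(x),G(x'))\le u$ whenever $x$ and $x'$ differ in one coordinate;
 \item[(H4)] $\dist(G(x),G(x+y))\ge F$ for all $x$.
\end{itemize}
Its \emph{gap} is $\Lambda=Fm/(uN)$.

\begin{lemma}[Fourier criterion]\label{lem:fourier}
On a hard family, every kernel distance has distortion at least $\Lambda/2$.
If $\dist$ is a pseudometric, the following also hold for every $D\ge1$, with $\eta=e^{-\Lambda/(50D)}$.
\begin{itemize}
 \item[(a)] There is a random triple $(G,G^+,G^-)$ in the family that satisfies $\dist(G,G^+)\le0.4F/D$ and $\dist(G,G^-)\ge0.6F$ with probability at least $0.95$, while every kernel distance satisfies
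 \[
  \EE\,\delta(G,G^-)\le\frac{1+\eta}{1-\eta}\,\EE\,\delta(G,G^+).
 \]
 \item[(b)] Every $(s,D)$-sketch satisfies $s+6\ge\Lambda/(25D)$.
\end{itemize}
\end{lemma}
\noindent
Part (a) shows that training on the distribution does not help.
Consider the pairwise loss $[L-\delta(G,G^-)]_+^2+[\delta(G,G^+)-U]_+^2$ used in IGML, with fixed $L>U$.
By Jensen's inequality, its expectation is at least $(L-U)^2/2-O(\eta)$ for every representation.
A constant prediction already attains $(L-U)^2/2$.

\subsection{Concatenated Polynomial Code}

Put
\[
 r=\frac{q-1}{2},\qquad d=r+1,\qquad b=q^r.
\]
Let $C\subseteq\FF_q^q$ consist of the vectors $(f(i))_{i\in\FF_q}$ for polynomials $f$ of degree at most $r$.
Let $\ell:C\to\FF_q$ return the coefficient of degree $r$.
Each fiber of $\ell$ has $b$ elements.
Since a non-zero polynomial of degree $r$ has at most $r$ roots,
\begin{equation}\label{eq:primal}
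 \ell(c)\ne\ell(c')\ \Longrightarrow\ \wt(c-c')\ge q-r=d.
\end{equation}
Starting from $C_0=\FF_q$ and $\ell_0=\mathrm{id}$, define
\[
 C_h=\bigl\{(z_i)_{i\in\FF_q}\in C_{h-1}^{\,q}:(\ell_{h-1}(z_i))_i\in C\bigr\},\qquad
 \ell_h(z)=\ell\bigl((\ell_{h-1}(z_i))_i\bigr).
\]
By induction, $\ell_h$ is a surjective linear map.
Set $N=q^h$ and $S=\ker\ell_h\subseteq C_h$, and fix $y\in C_h$ with $\ell_h(y)=1$.

\begin{lemma}[Dual weight]\label{lem:dual}
Condition (H2) holds with $m=d^h$.
\end{lemma}
\noindent
The vectors in $y+S$ also have weight at least $d^h$, by \eqref{eq:primal} and induction.
These are the two distances of the associated quantum code.
Their product exceeds the length $N$ by the factor $(d^2/q)^h$, and this excess becomes the gap.

\subsection{Realization by Tree-like Graphs}\label{ssec:graphs}

A \emph{position} is a word $p$ over $\FF_q$ of length at most $h$, and its \emph{height} is $h-|p|$.
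The empty word is the root, and the positions of height $0$ index the coordinates of $x\in\FF_q^N$.
The \emph{skeleton} of $x$ has two kinds of nodes:
\begin{itemize}
 \item a \emph{value node} $(p,a)$ for every position $p$ and every $a\in\FF_q$;
 \item a \emph{check node} $(p,c)$ for every position $p$ of positive height and every $c\in C$.
\end{itemize}
A link named $\downarrow$ leads down from $(p,\ell(c))$ to $(p,c)$.
For each $i\in\FF_q$, a link named $i$ leads down from $(p,c)$ to $(pi,c_i)$.
These links have the height of $p$.
The value nodes of height $0$ are the \emph{leaves}, and the leaf $(p,a)$ has the label $(\mathrm{leaf},a-x_p)$.

We use the skeleton in two ways.
In the \emph{shared} version we keep it as it is, call $(\mathrm{root},a)$ the top node, and set $\beta=1$.
In the \emph{unfolded} version we replace it by the tree of all downward paths from $(\mathrm{root},a)$, whose root is the top node, and set $\beta=b$.

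In both versions, every link of height $j$ is then replaced by $(\beta d)^j$ parallel paths of length two, whose middle vertices are labeled by the name of the link.
Finally, $(\beta d)^h$ pendant vertices labeled $*$ are attached to the top node.
We call the result $G(x,a)$, and put $G(x)=G(x,0)$.

\begin{lemma}[Realization]\label{lem:graphs}
Both versions are hard families for GED, with the parameters in Table~\ref{tab:par}.
The labels can be removed without affecting the treewidth bounds or planarity, while changing $u$, $F$ and the number of vertices by constant factors.
\end{lemma}

\begin{table}[h]
\centering
\caption{The two hard families. In both, $N=q^h$ and $m=d^h$.}\label{tab:par}
\begin{tabular}{l|ccccc}
 & Vertices & Treewidth & $u$ & $F$ & $\Lambda$\\\hline
Shared & $O(q^h)$ & $\le q^2+q$ & $q$ & $d^h$ & $(d^2/q)^h/q$\\
Unfolded & $O((bq)^h)$ & $\le 2$, planar & $b^h$ & $(bd)^h$ & $(d^2/q)^h$
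\end{tabular}
\end{table}

Theorem~\ref{thm:tw} follows by applying Lemma~\ref{lem:fourier} to the shared family, with the largest $h$ for which the graphs have at most $n$ vertices.
Theorem~\ref{thm:two} follows from the unfolded family with $q=3$, which has $O(9^h)$ vertices and gap $\Omega((4/3)^h)$.

\section{Algorithm and Computations for Forests}\label{sec:forest}

The parallel paths above make it expensive to detach a subtree.
In a forest, one edit detaches any subtree.
We use this to reduce GED to a comparison of paths and a single level of assignment.

\subsection{Spines and Letters}

Let $X$ be a forest.
A \emph{branch} at $v$ is a component of $X-v$ adjacent to $v$, rooted at the neighbor of $v$.
It is \emph{heavy} if it is strictly larger than the third largest branch at $v$, whose size is taken as $0$ if there is none.
Otherwise it is \emph{light}.

The \emph{letter} $a(v)$ is the integer vector that has a one in the coordinate of the label of $v$ and counts the light branches at $v$ of each rooted isomorphism type.
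The \emph{spine graph} $P(X)$ has the vertices of $X$, labeled by their letters, and the edges that lead into a heavy branch from both ends.
It is a disjoint union of paths.
Let $A(X)$ be the multiset of letters, padded to size $n$ with zero vectors.
We write $\EMD$ for the least total $\ell_1$ cost of a bijection between two such multisets.

\begin{lemma}[Decomposition]\label{lem:spine}
For forests $X,X'$ with at most $n$ vertices, the quantity
\[
 \GED(P(X),P(X'))+\EMD(A(X),A(X'))
\]
is $\Omega(\GED(X,X'))$ and $O(\log n)\cdot\GED(X,X')$.
\end{lemma}

\subsection{Vector Representation of a Forest}

For a union of paths $P$, let $B_k(P)$ be the histogram of rooted isomorphism types of its balls of radius $k$.
With $k$ ranging over the powers of two in $[1,2n)$, define
\[
 \HD(P,P')=\sum_k\frac1k\,\|B_k(P)-B_k(P')\|_1.
\]

\begin{lemma}[Paths]\label{lem:paths}
For unions of labeled paths with at most $n$ vertices, $\HD=O(\log n)\cdot\GED$ and $\GED=O(\log^2n)\cdot\HD$.
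\end{lemma}

The next lemma is the sampling argument of \citet{or} and \citet{aik}, in a form independent of the dimension.

\begin{lemma}[One level of assignment]\label{lem:emd}
On multisets of $n$ non-negative integer vectors of $\ell_1$ norm at most $n$, there is an $\ell_1$ distance $E$ with $\EMD/2\le E\le O(\log^2n)\cdot\EMD$.
\end{lemma}
\noindent
By these three lemmas, the $\ell_1$ distance
\[
 \log^2n\cdot\HD(P(X),P(X'))+E(A(X),A(X'))
\]
has distortion $O(\log^4n)$.
Replacing $E$ by $\EMD$ keeps this guarantee, and the result can be computed by tree isomorphism tests and one minimum-cost assignment.
This proves Theorem~\ref{thm:forest}.

\section{Extensions}\label{sec:ext}

We apply the construction to two other distances based on alignment.

\subsection{Recursive Transportation Costs}

Given a dissimilarity between labels, let $\cost_1(v,v')$ be its value on the labels of $v$ and $v'$.
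\citet{yoshida} define
\[
 \cost_t(v,v')=\cost_{t-1}(v,v')+\min_\sigma\sum_{z\sim v}\cost_{t-1}(z,\sigma(z)),
\]
where $\sigma$ ranges over injections from the neighbors of $v$ to those of $v'$.
Their \emph{graph transportation cost} of depth $T$ is the minimum of $\sum_v\cost_T(v,\sigma(v))$ over injections $\sigma:V(G)\to V(G')$.
The tree mover's distance with unit weights \citep{chuang} uses $\cost_1$ as the first term of the recursion, and pads unequal sets with blank trees.

\begin{theorem}[Recursive transportation]\label{thm:gtc}
For every $h\ge1$, there are graphs with $O(hq^h)$ vertices and maximum degree at most $2b$, and a Euclidean label dissimilarity, on which every kernel distance has distortion $\Omega((q/24)^h)$ with respect to either cost of depth $2h+1$.
\end{theorem}
\noindent
For $q>24$, the distortion is exponential in the depth, and it is $\Omega(n^{1-\varepsilon})$ when $q$ is large.
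Here the degree is bounded and both costs are computable in polynomial time.

\subsection{Unordered Tree Edit Distance}

The tree edit distance of rooted labeled trees counts relabelings, node deletions and node insertions.
The children of a deleted node pass to its parent, and there is no operation that moves a subtree.

\begin{theorem}[Unordered trees]\label{thm:ted}
For the edit distance of unordered labeled trees with at most $n$ nodes, both conclusions of Theorem~\ref{thm:tw} hold with the exponent $\log_9(4/3)$.
\end{theorem}

\section{Conclusions}

Distinguishing all graphs does not enable a representation to measure how different they are.
For GED, the necessary distortion is polylogarithmic at treewidth one, polynomial at treewidth two, and approaches the trivial linear bound as the treewidth grows.
The cause is nested optimal assignment, which also affects distances that are easy to compute.
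We have not determined the exact exponent for any fixed treewidth of at least two, and our construction does not cover planar graphs of bounded degree.

\begin{thebibliography}{99}\small
\bibitem[Aharonov and Ben-Or(1997)]{ab} Aharonov, D. and Ben-Or, M. (1997). Fault-tolerant quantum computation with constant error. In \emph{STOC}.
\bibitem[Andoni et~al.(2008)]{aik} Andoni, A., Indyk, P., and Krauthgamer, R. (2008). Earth mover distance over high-dimensional spaces. In \emph{SODA}.
\bibitem[Andoni and Krauthgamer(2010)]{ak} Andoni, A. and Krauthgamer, R. (2010). The computational hardness of estimating edit distance. \emph{SIAM J. Comput.}, 39(6).
\bibitem[Cai et~al.(1992)]{cfi} Cai, J.-Y., F\"urer, M., and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12(4).
\bibitem[Chuang and Jegelka(2022)]{chuang} Chuang, C.-Y. and Jegelka, S. (2022). Tree mover's distance: Bridging graph metrics and stability of graph neural networks. In \emph{NeurIPS}.
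\bibitem[Cleve et~al.(1999)]{cgl} Cleve, R., Gottesman, D., and Lo, H.-K. (1999). How to share a quantum secret. \emph{Phys. Rev. Lett.}, 83(3).
\bibitem[Cormode and Muthukrishnan(2007)]{cm} Cormode, G. and Muthukrishnan, S. (2007). The string edit distance matching problem with moves. \emph{ACM Trans. Algorithms}, 3(1).
\bibitem[Dahan et~al.(2026)]{dahan} Dahan, A., Grohe, M., Neuen, D., and Novotn\'y, T. (2026). Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584.
\bibitem[Enflo(1969)]{enflo} Enflo, P. (1969). On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Ark. Mat.}, 8.
\bibitem[Garofalakis and Kumar(2005)]{gk} Garofalakis, M. and Kumar, A. (2005). XML stream processing using tree-edit distance embeddings. \emph{ACM Trans. Database Syst.}, 30(1).
\bibitem[Garsia and Milne(1981)]{gm} Garsia, A. and Milne, S. (1981). A Rogers--Ramanujan bijection. \emph{J. Combin. Theory Ser. A}, 31(3).
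\bibitem[Grohe(2024)]{grohe} Grohe, M. (2024). Some thoughts on graph similarity. arXiv:2411.10182.
\bibitem[Grohe et~al.(2018)]{grw} Grohe, M., Rattan, G., and Woeginger, G. (2018). Graph similarity and approximate isomorphism. In \emph{MFCS}.
\bibitem[Khot and Naor(2006)]{khot} Khot, S. and Naor, A. (2006). Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 334(4).
\bibitem[Knill and Laflamme(1996)]{kl} Knill, E. and Laflamme, R. (1996). Concatenated quantum codes. arXiv:quant-ph/9608012.
\bibitem[Limmer and Kriege(2026)]{limmer} Limmer, M. and Kriege, N. (2026). On the complexity of graph edit distance in restricted graph classes. arXiv:2607.18914.
\bibitem[O'Donnell et~al.(2014)]{owwz} O'Donnell, R., Wright, J., Wu, C., and Zhou, Y. (2014). Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In \emph{SODA}.
\bibitem[OpenAI(2026)]{openai} OpenAI (2026). Tree constructions for the $\ell_1$ distortion of binary edit distance. Preprint, github.com/openai/math.
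\bibitem[Ostrovsky and Rabani(2007)]{or} Ostrovsky, R. and Rabani, Y. (2007). Low distortion embeddings for edit distance. \emph{J. ACM}, 54(5).
\bibitem[Ranjan et~al.(2022)]{ranjan} Ranjan, R. et al. (2022). GREED: A neural framework for learning graph distance functions. In \emph{NeurIPS}.
\bibitem[Schoenberg(1938)]{schoenberg} Schoenberg, I. (1938). Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44(3).
\bibitem[Sleator and Tarjan(1983)]{st} Sleator, D. and Tarjan, R. (1983). A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.}, 26(3).
\bibitem[Sverdlov et~al.(2024)]{sverdlov} Sverdlov, Y., Davidson, Y., Dym, N., and Amir, T. (2024). FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network. arXiv preprint.
\bibitem[Yoshida et~al.(2020)]{yoshida} Yoshida, T., Takeuchi, I., and Karasuyama, M. (2020). Distance metric learning for graph structured data. arXiv:2002.00727.
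\bibitem[Zhang et~al.(1992)]{zss} Zhang, K., Statman, R., and Shasha, D. (1992). On the editing distance between unordered labeled trees. \emph{Inf. Process. Lett.}, 42(3).
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:fourier} (Fourier Criterion)}

Let $\omega=e^{2\pi\mathrm{i}/q}$, and expand $f(x)=\Phi(G(x))=\sum_\xi\hat f(\xi)\,\omega^{\xi\cdot x}$.
By (H1), $\hat f$ vanishes outside $S^\perp$.
For uniform $x$ and any fixed $z$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
 \EE\|f(x)-f(x+z)\|^2=\sum_{\xi\in S^\perp}2\bigl(1-\mathrm{Re}\,\omega^{\xi\cdot z}\bigr)\|\hat f(\xi)\|^2.
\end{equation}
Let $W=\sum_{\xi\cdot y\ne0}\|\hat f(\xi)\|^2$.
For $z=y$, the sum \eqref{eq:parseval} is at most $4W$.
If $z$ is a uniform multiple of a uniformly chosen unit vector, its average is
\[
 \frac2N\sum_\xi\wt(\xi)\|\hat f(\xi)\|^2\ge\frac{2mW}{N}
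\]
by (H2).
Suppose that $\alpha\,\dist\le\delta\le D\alpha\,\dist$.
Then (H4) gives $\alpha F\le4W$, and (H3) gives $2mW/N\le D\alpha u$.
Thus $D\ge\Lambda/2$.

\paragraph{Part (a).}
The triangle inequality gives $F\le uN$, so $\rho=F/(50DuN)$ lies in $(0,1)$.
Independently for each coordinate, let $z_i$ be uniform in $\FF_q$ with probability $\rho$, and zero otherwise.
Take
\[
 G=G(x),\qquad G^+=G(x+z),\qquad G^-=G(x+z+y).
\]
By Markov's inequality, $u\cdot\wt(z)\le20u\rho N=0.4F/D$ with probability at least $0.95$.
The two distance bounds then follow from (H3), (H4) and the triangle inequality.

Put $\lambda_\xi=\EE\,\omega^{\xi\cdot z}=(1-\rho)^{\wt(\xi)}$.
By \eqref{eq:parseval}, the coefficient of $\|\hat f(\xi)\|^2$ is $2(1-\lambda_\xi)$ in $\EE\,\delta(G,G^+)$, and it is $2(1-\lambda_\xi\mathrm{Re}\,\omega^{\xi\cdot y})$ in $\EE\,\delta(G,G^-)$.
These coefficients agree when $\xi\cdot y=0$.
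Otherwise $\lambda_\xi\le e^{-\rho m}=\eta$, so their ratio is at most $(1+\eta)/(1-\eta)$.

\paragraph{Part (b).}
Run the sketch on fixed representatives of the isomorphism classes, and accept if the estimate is below $F/2$.
The acceptance probabilities for $(G,G^+)$ and $(G,G^-)$ differ by at least $2\cdot0.95\cdot\frac23-1>0.26$.
Fix the shared randomness so that this remains true.

For each message $\mu$, let $g_\mu(x)$ indicate that $G(x)$ is encoded as $\mu$, and let $k_\mu(x')$ indicate that the decoder accepts $(\mu,G(x'))$.
Both functions are $S$-invariant.
With norms taken in the uniform measure, the difference of the acceptance probabilities is
\[
 \Bigl|\sum_\mu\sum_{\xi\in S^\perp}\overline{\hat g_\mu(\xi)}\,\hat k_\mu(\xi)\,\lambda_\xi\,(1-\omega^{\xi\cdot y})\Bigr|
 \le2\eta\sum_\mu\|g_\mu\|_2\|k_\mu\|_2\le2\eta\,2^{s/2}.
\]
The last step uses $\|k_\mu\|_2\le1$ and $\sum_\mu\|g_\mu\|_2^2=1$.
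Hence $2^{s/2}\ge0.13/\eta$, which implies $s+6\ge\Lambda/(25D)$. \qed

\section{Proof of Lemma~\ref{lem:dual} (Dual Weight)}

If $\xi\in S^\perp$ and $\xi\cdot y=\lambda\ne0$, then $\xi$ acts on $C_h$ as $\lambda\ell_h$.
We show by induction that every such $\xi$ has weight at least $d^h$.
The case $h=0$ is clear.

For $h\ge1$, split $\xi$ into $q$ blocks $\xi_i$.
A vector that lies in $\ker\ell_{h-1}$ in block $i$ and vanishes elsewhere belongs to $S$.
Therefore $\xi_i$ acts on $C_{h-1}$ as $\lambda_i\ell_{h-1}$ for some $\lambda_i\in\FF_q$.
Since $\ell_{h-1}$ is surjective,
\[
 \sum_i\lambda_ic_i=\lambda\ell(c)\qquad\text{for all }c\in C.
\]
If at most $r$ of the $\lambda_i$ were non-zero, a monic polynomial of degree $r$ vanishing at those indices would give $0=\lambda$.
Thus at least $d$ blocks have $\lambda_i\ne0$, and each of them has weight at least $d^{h-1}$. \qed

\section{Proof of Lemma~\ref{lem:graphs} (Realization)}

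\paragraph{Size and width.}
There are $O((\beta q)^{h-j})$ links of height $j$, each with $(\beta d)^j$ middle vertices.
Since $d<q$, the total is $O((\beta q)^h)$.

The unfolded graph is a tree whose edges are replaced by parallel paths, together with pendant vertices.
It is therefore planar and has treewidth at most two.
For the shared graph, give each position of positive height a bag containing its value nodes and those of its children.
These bags have size $q^2+q$ and form a tree.
For each check node, attach a copy of the bag of its position with that node added.
Middle and pendant vertices need only further bags of size at most three.

\paragraph{Conditions (H1)--(H3).}
A vector $z\in C_h$ assigns a value $z_p$ to each position $p$ of height $j$, namely $\ell_j$ applied to the block below $p$.
For $j>0$, the vector $c^p=(z_{pi})_i$ lies in $C$ and satisfies $\ell(c^p)=z_p$.
The map
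\[
 (p,a)\mapsto(p,a+z_p),\qquad(p,c)\mapsto(p,c+c^p)
\]
preserves links and their names.
It also carries the leaf labels for $x$ to those for $x+z$.
Hence, in both versions,
\begin{equation}\label{eq:iso}
 G(x,a)\cong G(x+z,\,a+\ell_h(z)).
\end{equation}
This gives (H1), and (H2) is Lemma~\ref{lem:dual}.
Changing $x_p$ only relabels the leaves at position $p$.
There are $q$ of them in the shared version and $b^h$ in the unfolded version, which gives (H3).

\paragraph{Condition (H4).}
By \eqref{eq:iso}, $G(x+y)\cong G(x,-1)$.
Consider an edit sequence from $G(x,0)$ to $G(x,-1)$, and let $\pi$ be the induced injection on the surviving vertices.
Call a middle or pendant vertex \emph{broken} if it is deleted, is relabeled, or loses an edge.
Call a leaf broken if it is deleted or relabeled.
Every edge has exactly one middle or pendant endpoint, so each edit breaks at most one vertex.

We prove the following claim by induction on $j$.
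\begin{quote}
If $\pi$ maps a value node $v$ of height $j$ to a value node with the same position and a different value, then at least $(\beta d)^j$ vertices below $v$ are broken.
\end{quote}
Here, ``below $v$'' includes $v$ and the middle vertices of all links reached by going down from $v$.
For $j=0$, the two leaves have different labels, so $v$ is broken.

Let $j\ge1$, and suppose that $\pi$ maps $v=(p,a)$ to $(p,a')$ with $a'\ne a$.
If some link of height $j$ below $v$ has all its middle vertices broken, we are done.
Otherwise, each such link has an unbroken middle vertex, so $\pi$ maps its ends to the ends of a link with the same name.
Consequently, each check node $(p,c)$ below $v$ is mapped to a check node $(p,c')$ with $\ell(c')=a'$, and its child $(pi,c_i)$ is mapped to $(pi,c'_i)$.

By \eqref{eq:primal}, $c_i\ne c_i'$ for at least $d$ indices $i$.
These children have different positions, so the sets below them are disjoint.
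By induction, there are at least $d(\beta d)^{j-1}$ broken vertices below $(p,c)$.
This suffices when $\beta=1$.
In the unfolded version, the sets below the $b$ check children of $v$ are also disjoint, which supplies the factor $\beta=b$.
The claim is proved.

Finally, either all $(\beta d)^h$ vertices labeled $*$ are broken, or $\pi$ maps the top node to the top node and the claim applies with $j=h$.
In both cases there are at least $(\beta d)^h$ edits.

\paragraph{Removing the labels.}
Number the $O(q)$ labels by positive integers.
Replace the label $k$ of a vertex $v$ by a \emph{marker}: a new center adjacent to $v$, a new triangle through that center, and $k$ pendant vertices at the center.
Markers preserve planarity and the treewidth bounds, and a relabeling now costs $O(q)$ edits.

The graph without markers is bipartite, so marker centers are the only vertices of degree at least four that lie in a triangle.
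Suppose that no edit involves a vertex of the marker of $v$.
Then $\pi$ maps its center to a center of the same degree, its triangle to the triangle there, and its pendant vertices to the pendant vertices there.
The remaining neighbor $v$ is thus mapped to a vertex that had the same label.

In the definition of broken, replace ``is relabeled'' by ``has a marker involved in an edit''.
The proof of (H4) is unchanged, and each edit breaks at most two vertices.
Hence (H4) holds with $F/2$. \qed

\section{Proof of Lemma~\ref{lem:spine} (Decomposition)}

\paragraph{GED is a norm.}
Write $+$ for disjoint union.
We first show that
\begin{equation}\label{eq:cancel}
 \GED(G+Y,G'+Y)=\GED(G,G'),
\end{equation}
using the iteration of bijections of \citet{gm}.
After padding $G$ and $G'$ with enough isolated dummy vertices, GED is the least number of label and adjacency mismatches of a bijection.
Let $\pi$ be an optimal bijection from $G+Y$ to $G'+Y$.
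Starting at a vertex of $G$, apply $\pi$ repeatedly until reaching $G'$.
These trajectories are disjoint and define a bijection $\pi'$ from $G$ to $G'$.

A label mismatch of $\pi'$ forces one of $\pi$ on the same trajectory.
The ends of an edge of $G$ remain adjacent until $\pi$ deletes an edge between them, and while adjacent they are both in $Y$ or both in $G'$.
Thus an edge deleted by $\pi'$ forces an edge deleted by $\pi$ between the same two trajectories.
Inserted edges are treated by going backward.
This proves the inequality $\ge$ in \eqref{eq:cancel}, and the reverse inequality is clear.

It follows that $\|G-G'\|=\GED(G,G')$ is well defined and subadditive on formal integer combinations of connected graphs.

\paragraph{Light branches.}
A light branch at $v$ is no larger than two other branches at $v$.
It therefore contains less than a third of its component, and two light branches cannot cover a component.
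Hence two light branches that share a vertex are nested.

Suppose that $B\subsetneq B'$ are light and that $B$ is a branch at $v$.
One of the two other large branches at $v$ lies inside $B'$, so $|B'|\ge2|B|$.
Each vertex thus lies in $O(\log n)$ light branches.

\paragraph{Upper bound.}
Order an optimal edit sequence as deletions, relabelings and insertions, so that all intermediate graphs are forests with at most $n$ vertices.
At a vertex $v$ not involved in an edit, at most one branch changes.
If this branch is heavy both before and after the edit, the letter and the heavy directions at $v$ are unchanged.
Thus only $O(\log n)$ vertices are affected.

There are at most two heavy branches at any vertex.
At each affected vertex, the letter therefore changes by $O(1)$ in $\ell_1$, and $O(1)$ spine edges change.
Summing over the edits gives the upper bound.

\paragraph{Lower bound.}
For a letter $a$, let $T(a)$ be the tree consisting of a labeled center and the branches listed in $a$.
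For a union of paths $P$ labeled by letters, let $T(P)$ be obtained by joining the centers of these trees along the edges of $P$.
Define
\[
 \Psi(P)=T(P)-\sum_{a\in P}T(a),\qquad\Theta(a)=T(a)-\sum_{B\in a}B,\qquad\Theta(0)=0,
\]
where the sums count multiplicities.

Let $Q$ be a path of $P(X)$, and regard $T(Q)$ as a subtree of $X$.
For any edge leaving $T(Q)$, the side containing $Q$ is a light branch.
There is at most one such edge, since otherwise two light branches would cover a component.
Every non-spine edge arises in this way from exactly one $Q$, and each component has one more spine path than non-spine edges.
Therefore the trees $T(Q)$ list every light branch and every component exactly once, which gives
\[
 X=\Psi(P(X))+\sum_{a\in A(X)}\Theta(a).
\]

An edge edit in $P$ changes $\Psi(P)$ by an element of norm at most one.
Inserting, deleting or relabeling an isolated vertex does not change it.
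Any other relabeling can be carried out by deleting and restoring at most two edges.
Hence $\|\Psi(P)-\Psi(P')\|\le4\,\GED(P,P')$.

Adding a branch to a letter, or changing its label, changes $\Theta$ by an element of norm at most one.
Hence $\|\Theta(a)-\Theta(a')\|\le\|a-a'\|_1$, also when $a'=0$.
We conclude that
\[
 \GED(X,X')\le4\,\GED(P(X),P(X'))+\EMD(A(X),A(X')).
\]
\qed

\section{Proof of Lemma~\ref{lem:paths} (Paths)}

An edit changes $O(k)$ balls of radius $k$, which proves the first bound.

For the second, discard isomorphic components in pairs, and put $H=\HD(P,P')$.
A remaining component with $t$ vertices contributes at least $t/k>1/2$ to $H$ at the scale $t\le k<2t$.
Thus at most $2H$ components remain, and we may assume $H\ge1/2$.
Since a ball determines all smaller concentric balls,
\[
 \|B_k(P)-B_k(P')\|_1\le2kH\qquad\text{for every real }k\in[1,n].
\]

We match common subpaths in rounds.
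The first round has $k=n$, each round multiplies $k$ by $15/16$, and we stop when $k<16$.
The unmatched vertices are partitioned into segments, which are initially the components.
At the start of each round we require that:
\begin{itemize}
 \item[(i)] matched vertices have isomorphic balls of radius $k$ in the original graphs;
 \item[(ii)] the total number $V$ of unmatched vertices is at most $10kH$.
\end{itemize}
Both hold initially.
If $V\le8kH$, the round does nothing.

Otherwise, by (i), there are at least $(V-2kH)/2>3V/8$ disjoint pairs of unmatched vertices, one from each graph, with isomorphic balls of radius $k$.
Make $O(H)$ cuts so that every segment has at most $k/16$ vertices.
Let $M$ be the resulting number of segments, and put $g=\lfloor V/(8M)\rfloor$.

Repeat the following step until at least $V/16$ vertices have been matched in this round.
More than $5V/16$ of the pairs are still unmatched.
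At most $2gM\le V/4$ vertices have fewer than $g$ vertices of their segment on one side.
Choose a pair that avoids these vertices.
Its ball isomorphism aligns the two segments, and we match their entire intersection.

The step matches at least $2g+1\ge V/(8M)$ pairs, all with isomorphic balls of radius $15k/16$.
Removing the intersection of two intervals leaves at most two intervals, so the number of segments does not increase.
The round therefore takes $O(M)$ steps and restores (i) and (ii).

There are $O(\log n)$ rounds, so $M=O(H\log n)$ throughout.
In total, $O(H\log^2n)$ common subpaths are matched, and $O(H)$ vertices remain.
Editing the edges at the ends of these subpaths and replacing the remaining vertices costs $O(H\log^2n)$. \qed

\section{Proof of Lemma~\ref{lem:emd} (One Level of Assignment)}

Write each vector in unary as a set, so that $\ell_1$ distance becomes the size of the symmetric difference.
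Give every possible element an independent uniform mark in $[0,1]$.
For each $k=\frac12,1,2,4,\dots$ below $2n$, restrict all sets to the elements with mark at most $5\ln(2n)/k$, and let $R_k(A)$ be the histogram of the restricted sets.
Define
\[
 E(A,A')=\EE\sum_kk\,\|R_k(A)-R_k(A')\|_1,
\]
which is an $\ell_1$ distance.

Two sets at distance $t$ have different restrictions with probability at most $5t\ln(2n)/k$.
Applying this to an optimal bijection gives the upper bound.

If $t>k$, the restrictions agree with probability at most $(2n)^{-5}$.
With probability at least $1/2$, no such agreement occurs for any pair or scale.
In that event, match equal restrictions greedily in increasing order of $k$.
The partitions are nested, so exactly $\|R_k(A)-R_k(A')\|_1/2$ sets on each side remain after scale $k$.
Pairs matched at scale $\frac12$ cost nothing, those matched at scale $2k$ cost at most $2k$, and those left after the last scale $k$ cost at most $2n\le2k$.
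Thus the sum defining $E$ is at least $\EMD(A,A')$ in this event. \qed

\section{Proof of Theorem~\ref{thm:gtc} (Recursive Transportation)}

Start from the skeleton.
At the root, keep only the value node with value $a$ and the check nodes below it.
Replace each value node of height $j$ by copies indexed by $t\in\FF_q^j$, and each check node of height $j$ by copies indexed by $t\in\FF_q^{j-1}$.
For each link named $\downarrow$, join two copies if the lower index is a prefix of the upper index.
For each other link, join copies with equal indices.
Call this graph $G(x,a)$, and put $G(x)=G(x,0)$.

Each height contributes $O(q^h)$ vertices.
A value node has at most $b$ neighbors above and $b$ below, and a check node has $q$ above and $q$ below.
Since $b\ge q$, the degree is at most $2b$.

The \emph{type} of a vertex consists of its kind (value or check), its height, and the last symbol of its position.
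Its label is its type, together with $a-x_p$ for a leaf $(p,a)$.
Put $F=(qbd)^h$.
Distinct labels of the same type have dissimilarity $1$.
Labels of different types are at dissimilarity $F$ from each other and from the blank label.
This is a finite ultrametric, and hence is Euclidean.
The isomorphism \eqref{eq:iso} extends by fixing the indices $t$, so (H1) and (H2) hold.

\paragraph{Condition (H4).}
Let $v$ and $v'$ be value nodes of $G(x,0)$ and $G(x,-1)$ with the same position, of height $j$, and with different values.
We claim that $\cost_{2j+1}(v,v')\ge(bd)^j$.
This is clear for $j=0$.

For $j\ge1$, we may assume that the assignments preserve types, since otherwise the cost is at least $F$.
The $b$ check nodes below $v$ are then assigned to check nodes below $v'$.
By \eqref{eq:primal}, each assigned pair has at least $d$ corresponding children with different values, and induction proves the claim.
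Each of the $q^h$ copies of the root is assigned either to a copy of the other root or at cost at least $F$.
The total is therefore at least $F$.

\paragraph{Condition (H3).}
Use the identity in all assignments.
Either cost is then at most the number of walks of length $2h$, with pauses allowed, that end at one of the $q$ relabeled leaves.

Give weight $\sqrt b$ to value nodes and $\sqrt q$ to check nodes.
The total weight of a vertex and its neighbors is at most $1+2\sqrt{bq}$ times its own weight.
Since $bq\ge9$, we have $(1+2\sqrt{bq})^2\le6bq$.
The number of walks is thus at most $u=\sqrt{bq}\,(6bq)^h$.
Consequently,
\[
 \Lambda=\frac{(qbd)^h\,d^h}{\sqrt{bq}\,(6bq)^h\,q^h}=\frac1{\sqrt{bq}}\Bigl(\frac{d^2}{6q}\Bigr)^h\ge\frac{(q/24)^h}{\sqrt{bq}},
\]
and Lemma~\ref{lem:fourier} applies. \qed

\section{Proof of Theorem~\ref{thm:ted} (Unordered Trees)}

Take the unfolded skeleton with $q=3$, so that $b=3$ and $d=2$.
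Label its nodes as in the preceding proof, and replace each node of height $j$ by a vertical path of $6^j$ vertices with that label.
The resulting tree has $O(9^h)$ vertices.
Conditions (H1)--(H3) hold as before, with $u=3^h$.

An edit sequence induces a partial injection that preserves ancestry \citep{zss}.
Its cost is at least the number of vertices that are not mapped to a vertex with the same label.
Say that a node $v$ \emph{lands on} $v'$ if some vertex in the path of $v$ is mapped to an equally labeled vertex in the path of $v'$.
If $v$ lands on $v'$, then ancestry and types force each child of $v$ to land either nowhere or on a child of $v'$ with the same position.

Compare the trees unfolded from $(\mathrm{root},0)$ and $(\mathrm{root},-1)$ for the same $x$.
Suppose that a value node of height $j$ lands nowhere, or lands on a node with the same position and a different value.
We claim that its subtree contributes at least $6^j$ to the cost.

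If the node lands nowhere, its own path suffices.
This is the only possibility for a leaf.
Otherwise, each of its three check children either lands nowhere, at cost $6^j$, or has by \eqref{eq:primal} at least two children to which the induction hypothesis applies.
The total is at least $3\cdot2\cdot6^{j-1}=6^j$.

The root can land only on the other root, so (H4) holds with $F=6^h$.
The gap is $(4/3)^h$, and Lemma~\ref{lem:fourier} completes the proof. \qed

\end{document}
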